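# An Accelerated Tableau Method for the Realizability and Synthesis of Safety Specifications with Large Time Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a sound and complete tableau method for the realizability of discrete-time safety specifications whose interval bounds are written in binary. The earlier method of Hermo, Lucio and Sánchez advances one instant at a time, and avoids unfolding the bounds only in favourable cases.

Call a specification *$K$-robust* if moving each interval endpoint by at most a $1/K$ fraction of its value cannot change whether it is realizable. On a $K$-robust specification with $n$ subformulas, our method takes time $2^{K^{O(n)}}$ plus a polynomial in the input length, however large the bounds are. It need not be told $K$. For fixed $n$ and $K$, the strategy it returns has a number of states linear in the largest bound.

If the endpoints other than $0$, $1$ and $\infty$ are drawn independently and uniformly from ranges proportional to their magnitude, the specification is $O(n/\delta)$-robust with probability at least $1-\delta$. Without robustness, time exponential in the bounds is necessary even for one fixed formula shape. The method extends to unbounded eventualities, at the price of one more exponential in $K$.

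## 1 Introduction

Linear Temporal Logic (LTL) [1] describes the behaviour of systems that interact with an environment. The realizability problem [2] asks whether some system satisfies a given formula against every environment, and the synthesis problem asks for such a system. Specifications often contain deadlines and minimum durations that are very long compared with one step of the system.

Hermo, Lucio and Sánchez [3] proved that a tableau method decides realizability of specifications $\alpha\wedge\Box\psi$, where $\alpha$ is Boolean and $\psi$ uses the temporal operators $\bigcirc$, $\Diamond_{[a,b]}$ and $\Box_{[a,b]}$. They showed by examples that their tableaux can be much smaller than the bounds, and left rules that accelerate a branch through an interval as future work. To see what is at stake, let $e$ be an environment variable, $s$ a system variable, and $c$ a large number:

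$$
\begin{aligned}
\psi_1&=\Box(e\to\Box_{[0,c]}s),\\
\psi_2&=\Box\big((s\to\bigcirc\Box_{[0,c]}\neg s)\wedge\Diamond_{[0,4c]}s\big),\\
\psi_3&=\Box(e\leftrightarrow\Diamond_{[c,c]}s).
\end{aligned}
$$

All three are realizable. For $\psi_1$, the tableau of [3] finds a loop after two steps. The formula $\psi_2$ asks for pulses that are neither too close together nor too far apart. Every system for it has more than $c$ states, since on a constant input no state can repeat during the silence between two pulses. Hence any tableau whose nodes serve as the states of a system has more than $c$ nodes. For $\psi_3$, a system must store the last $c$ inputs.

Unlike $\psi_3$, the formula $\psi_2$ tolerates errors in measuring time. We exploit this by cutting time into long blocks, at several scales, and counting blocks instead of steps. That alone does not suffice, because each block still contains a huge number of moves. We therefore replace the length of a block by a short game. The environment may prolong the block for as long as it likes, after which the system must end it in finitely many steps. A loop in the first phase is a success, and a loop in the second is a failure.

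Our contributions are the following.

- A tableau method with acceleration rules that is sound and complete for a language containing that of [3]. It allows unbounded safety operators to be nested freely with bounded ones.
- A guarantee on its cost. On $K$-robust specifications with $n$ subformulas it explores $2^{K^{O(n)}}$ distinct nodes, whatever the bounds. The winner obtains a strategy with $M\cdot2^{K^{O(n)}}$ states, where $M$ is the largest bound (Theorem 1).
- A proof that, for every formula shape, most independent choices of the bounds are robust, with $K$ independent of their magnitude (Theorem 2). An exponential dependence on $K$ cannot be avoided (Proposition 6).
- An extension to unbounded eventualities, with cost doubly exponential in $nK^2$ and still independent of the bounds (Theorem 3).

**Related Work.** Cimatti et al. [4] synthesize from extended bounded response specifications by expanding the bounds into next operators. Heim and Dimitrova [5] keep the bounds of a safety language symbolic in countdown-timer games, which they solve by abstraction. Their evidence of efficiency is experimental, and they note that a blow-up is unavoidable in the worst case. Melani, Bartocci and Chiari [6] give a tableau that can skip instants, for satisfiability.

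The closest guarantees come from parametric logics. Kupferman, Piterman and Vardi [7] let the system cut time into coloured blocks, in order to decide whether some deadline is achievable. Zimmermann [8] treats the existence and optimization of one-sided bounds. Tentrup, Weinert and Zimmermann [9] use the blocks to approximate an optimal deadline within a factor of two. Our ticks are a multi-scale form of this technique. We know of no earlier guarantee independent of the bounds for given specifications that mix deadlines, minimum durations and lower endpoints.

We borrow several other ideas. Paired under- and over-approximations of metric formulas appear in [10], and the replacement of counting by liveness in [11]. The distinction between good and bad loops comes from fixpoint tableaux [12], and formula progression from [13]. Theorem 2 is in the spirit of smoothed analysis [14].

**Outline of the paper.** Section 2 fixes the language and defines robustness. Section 3 introduces the formulas that label our tableaux, and Section 4 the tableaux themselves. Section 5 contains examples. Section 6 proves the main results, and Section 7 concludes.

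## 2 Safety Specifications and Games

### 2.1 Safety Specifications

The Boolean variables are split into a set $\mathcal X$ owned by the environment and a set $\mathcal Y$ owned by the system. A *trace* $\sigma=\sigma_0\sigma_1\cdots$ is an infinite sequence of valuations of $\mathcal X\cup\mathcal Y$. Formulas are in negation normal form:

$$
\eta::=\mathsf T\mid\mathsf F\mid p\mid\neg p\mid\eta\wedge\eta\mid\eta\vee\eta\mid\eta\,\mathcal U_{[a,b]}\,\eta\mid\eta\,\mathcal R_{[a,b]}\,\eta .
$$

The *endpoints* $a\in\mathbb N$ and $b\in\mathbb N\cup\{\infty\}$ are written in binary. The *window* of $I=[a,b]$ at position $i$ is $I(i)=\{j\ge i: a\le j-i\le b\}$, which may be empty. At position $i$:

- $\eta_1\,\mathcal U_I\,\eta_2$ holds if, for some $j\in I(i)$, $\eta_2$ holds at $j$ and $\eta_1$ holds throughout $[i,j)$;
- $\eta_1\,\mathcal R_I\,\eta_2$ holds if, for every $j\in I(i)$, $\eta_2$ holds at $j$ or $\eta_1$ holds somewhere in $[i,j)$.

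A trace satisfies a formula if the formula holds at position $0$. We write $\Diamond_I\eta=\mathsf T\,\mathcal U_I\,\eta$, $\Box_I\eta=\mathsf F\,\mathcal R_I\,\eta$, $\Box=\Box_{[0,\infty]}$ and $\bigcirc=\Diamond_{[1,1]}$.

A *safety specification* is a formula in which no $\mathcal U$ has the endpoint $\infty$. This includes the specifications of [3], once enumerated variables are encoded by bits. Until Section 6.4, all specifications are safety specifications.

For a specification $\varphi$, let $|\varphi|$ be its length and $n$ its number of subformulas. Let $M$ be its largest finite endpoint, or $2$ if that is larger. We assume that every variable occurs in $\varphi$.

**Proposition 1.** *Enlarging windows of $\mathcal U$ operators and shrinking windows of $\mathcal R$ operators preserves the truth of a formula, even if the changes vary from position to position.*

*Proof.* By structural induction, since every operator is monotone in its arguments. ∎

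### 2.2 Games and Robustness

As in [3], we call the environment Eve and the system Sally. At each step Eve chooses a valuation $x$ of $\mathcal X$, and then Sally chooses a valuation $y$ of $\mathcal Y$. Their union is written $x+y$. A specification is *realizable* if Sally has a strategy under which every resulting trace satisfies it.

**Definition 1 (Robustness).** Let $K\ge2$ be an integer. Put $\Delta(c)=\lfloor c/K\rfloor$ for finite $c$, and $\Delta(\infty)=0$. To *narrow* $[a,b]$ is to replace it by $[a+\Delta(a),\,b-\Delta(b)]$. To *widen* it is to replace it by $[a-\Delta(a),\,b+\Delta(b)]$.

The formula $\varphi_K^-$ is obtained from $\varphi$ by narrowing every $\mathcal U$ interval and widening every $\mathcal R$ interval. The formula $\varphi_K^+$ is obtained by doing the opposite. We call $\varphi$ *$K$-robust* if $\varphi_K^-$ is realizable or $\varphi_K^+$ is unrealizable.

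By Proposition 1, $\varphi_K^-$ implies $\varphi$, and $\varphi$ implies $\varphi_K^+$. For the same reason, a $K$-robust specification is $K'$-robust for all $K'\ge K$. Endpoints below $K$ do not move. In particular $\bigcirc$ is never affected, and every specification is $(M+1)$-robust.

We also use *parity games* on finite graphs with priorities on the edges. Sally wins an infinite play if the greatest priority seen infinitely often is even. In such a game one of the players has a positional winning strategy [15,16]. For a graph of size $G$ with $d$ priorities, the winner and such a strategy can be computed in time $G^{O(d)}$ [16].

## 3 Ticked Formulas

### 3.1 Markings and Rounding

A *marking* with $m$ levels is a sequence $h_0,h_1,\ldots$ in $\{0,\ldots,m\}$. A *$p$-tick* follows position $i$ if $h_i\ge p$. The $p$-ticks cut time into *$p$-blocks*. A $0$-block is a single position, and for $p\ge1$ each $p$-block is a union of $(p-1)$-blocks, called its *sub-blocks*. For $i\le j$, let

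$$t_p(i,j)=|\{k: i\le k<j,\ h_k\ge p\}|.$$

A *ticked formula* has intervals of the form $I=[\alpha@p,\ \beta@q]$, with *counters* $\alpha,\beta$ and levels $p,q$. It is evaluated on a marked trace as before, using the windows

$$I(i)=\{j\ge i:\ t_p(i,j)\ge\alpha,\ t_q(i,j)\le\beta\}.$$

Ordinary intervals are the case $p=q=0$.

**Definition 2 (Rounding).** Fix $\varphi$ and $K\ge2$, and let $\gamma=1/(4K)$.

- A finite endpoint $c\ge16K$ has as its *unit* the largest power of two $L\le c/(8K)$. We put
$$c^\uparrow=\lceil c/L\rceil+1,\qquad c^\downarrow=\lfloor c/((1+\gamma)L)\rfloor-1 .$$
- Every other endpoint has unit $1$, and $c^\uparrow=c^\downarrow=c$.

Let $L_0=1$, let $L_1<\dots<L_m$ be the units greater than $1$, and let $r_i=L_i/L_{i-1}$. An endpoint with unit $L_p$ is counted at level $p$. The *inner* rounding of $[a,b]$ has counters $a^\uparrow,b^\downarrow$, and the *outer* rounding has counters $a^\downarrow,b^\uparrow$.

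The *tight form* $\underline\varphi_K$ uses inner roundings for $\mathcal U$ and outer roundings for $\mathcal R$. The *loose form* $\overline\varphi_K$ does the opposite.

Note that $m\le2n$, that $r_1\cdots r_m=L_m\le M$, and that every finite counter lies between $0$ and $B=16K+1$.

A marking is *accurate* if, for every $p$, every $p$-block has length between $L_p$ and $(1+\gamma)L_p$. One example is the *regular* marking, in which every $p$-block has length exactly $L_p$.

**Proposition 2.** *On every trace with an accurate marking,*

$$\varphi_K^-\ \Rightarrow\ \underline\varphi_K\ \Rightarrow\ \varphi\ \Rightarrow\ \overline\varphi_K\ \Rightarrow\ \varphi_K^+ .$$

*Proof.* Endpoints with unit $1$ are represented exactly. Let $c$ have unit $L=L_p>1$. For $i\le j$, put $d=j-i$ and $t=t_p(i,j)$. The positions from $i$ to $j$ meet exactly $t+1$ consecutive $p$-blocks, so

$$(t-1)L<d<(t+1)(1+\gamma)L .$$

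We have $L\le c/(8K)$. Since $c/K\ge16$, we also have $3c/(4K)\le\Delta(c)$. Therefore

$$
\begin{aligned}
t\ge c^\uparrow&\ \Rightarrow\ d>c, &\qquad t\le c^\uparrow&\ \Rightarrow\ d<(c+3L)(1+\gamma)\le c+\Delta(c),\\
t\le c^\downarrow&\ \Rightarrow\ d<c, & t\ge c^\downarrow&\ \Rightarrow\ d>\tfrac{c}{1+\gamma}-3L\ge c-\Delta(c).
\end{aligned}
$$

Apply these implications and their contrapositives to both endpoints of an interval. At every position, the five windows satisfy

$$\text{narrowed}\subseteq\text{inner}\subseteq\text{original}\subseteq\text{outer}\subseteq\text{widened}.$$

The claim follows from Proposition 1. ∎

### 3.2 Progression

Let $\Psi$ be $\underline\varphi_K$ or $\overline\varphi_K$. A *variant* of a temporal subformula of $\Psi$ is obtained by replacing the finite counters of its outermost interval by smaller or equal natural numbers. A literal is its own only variant. There are at most $n(B+1)^2$ variants. We consider positive Boolean combinations of variants up to propositional equivalence, treating the variants as independent atoms.

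We define the *progression* $\Phi\cdot w$ of such a combination by a letter $w$, which is either a valuation $v$ or a tick $\#_p$. Progression fixes $\mathsf T$ and $\mathsf F$, and commutes with $\wedge$ and $\vee$.

A tick $\#_p$ leaves literals unchanged. In a temporal variant it decrements the level-$p$ counters of the outermost interval. A lower counter stops at $0$, and $\infty$ stays $\infty$. If the upper counter becomes negative, the result is $\mathsf F$ for $\mathcal U$ and $\mathsf T$ for $\mathcal R$.

A valuation replaces a literal by its truth value. For a temporal variant $\theta$ with lower counter $\alpha$,

$$
\theta\cdot v=
\begin{cases}
([\alpha=0]\wedge\eta_2\cdot v)\vee(\eta_1\cdot v\wedge\theta\cdot\#_0)&\text{if }\theta=\eta_1\,\mathcal U_I\,\eta_2,\\
([\alpha>0]\vee\eta_2\cdot v)\wedge(\eta_1\cdot v\vee\theta\cdot\#_0)&\text{if }\theta=\eta_1\,\mathcal R_I\,\eta_2 ,
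\end{cases}
$$

where a bracketed condition stands for its truth value. Progression is a substitution, so it respects propositional equivalence. It extends to finite words letter by letter. The *word* of a marked trace is

$$\sigma_0\,\#_1\cdots\#_{h_0}\ \sigma_1\,\#_1\cdots\#_{h_1}\cdots .$$

**Proposition 3.** *A marked trace whose blocks are all finite falsifies $\Psi$ if and only if $\Psi\cdot w=\mathsf F$ for some prefix $w$ of its word.*

*Proof.* Position $i$ belongs to $I(i)$ exactly when $\alpha=0$. A position $j>i$ belongs to $I(i)$ exactly when it belongs to $I'(i+1)$, where $I'$ results from $I$ by the ticks $\#_0,\ldots,\#_{h_i}$. By structural induction, $\Phi$ holds at $i$ if and only if $\Phi\cdot\sigma_i\#_1\cdots\#_{h_i}$ holds at $i+1$. Since progression fixes $\mathsf F$, reaching $\mathsf F$ implies that $\Psi$ is false.

Conversely, we show by structural induction that a formula which is false at $i$ eventually progresses to $\mathsf F$ from $i$. Literals and Boolean connectives are immediate.

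For $\eta_1\,\mathcal U_I\,\eta_2$, the upper counter eventually expires. From then on the progression is a finite disjunction over $j\in I(i)$. The disjunct for $j$ is the conjunction of the progression of $\eta_2$ from $j$ and those of $\eta_1$ from the positions in $[i,j)$. By induction, each disjunct has a conjunct that becomes $\mathsf F$.

For $\eta_1\,\mathcal R_I\,\eta_2$, choose $j\in I(i)$ such that $\eta_2$ is false at $j$ and $\eta_1$ is false throughout $[i,j)$. After position $j$, the progression propositionally implies the disjunction of the progressions of these finitely many false formulas. Each of them becomes $\mathsf F$. ∎

A *label* is a combination $\Psi\cdot w$, where $w$ is any finite word of valuations and ticks $\#_1,\ldots,\#_m$. Let $N$ be the number of labels. Counting all Boolean functions of the variants would give a bound doubly exponential in $K$. The next result saves one exponential.

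**Proposition 4.** *$N\le2^{K^{O(n)}}$, and the labels and their progressions can be computed in time $2^{K^{O(n)}}$.*

*Proof.* We show that every label has a small circuit over the variants, where a gate may compute any Boolean function of at most $n$ arguments. We count the inputs of the circuit among its gates.

Fix a nonempty word $w=w_0\cdots w_{z-1}$, and write $\eta^{(j)}=\eta\cdot w_j\cdots w_{z-1}$. List the subformulas of $\Psi$ as $\eta_1,\ldots,\eta_n$, each after its own subformulas. For $k=0,\ldots,n$ we build a circuit and a partition of $[0,z)$ into at most $(2B+2)^k$ segments, with this property:

> For each segment $J$ there is a list of at most $k$ gates such that every $\eta_i^{(j)}$ with $i\le k$ and $j\in J$ is a Boolean function of these gates.

For $k=0$, take one segment and only the inputs. If $\eta_{k+1}$ is a constant, a conjunction or a disjunction, nothing needs to change.

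Otherwise, let $J=[d,e)$ be a segment, $\theta$ a variant of $\eta_{k+1}$, and $j\in J$. Let $\theta'$ be the variant or constant that results from $\theta$ by the counter decrements caused by $w_j\cdots w_{e-1}$. Unwinding the definition of progression shows that $\theta^{(j)}$ is a Boolean function of $\theta'^{(e)}$ and of the $\eta_i^{(j')}$ with $i\le k$ and $j'\in J$. Hence it is a function of $\theta'^{(e)}$ and the gates listed for $J$.

Process the segments from right to left. For each segment $[d,e)$ and each variant $\theta$ of $\eta_{k+1}$, add a gate for $\theta^{(d)}$. It has at most $k+1$ arguments, all already available, because $\theta'^{(z)}$ is an input or a constant.

Now take $\theta=\eta_{k+1}$. As $j$ runs through $J$, both counters of $\theta'$ change monotonically, so $\theta'$ changes at most $2B+1$ times. Split $J$ into at most $2B+2$ segments on which $\theta'$ is constant. Each inherits the list of $J$, extended by the gate for $\theta'^{(e)}$ unless $\theta'$ is $\mathsf T$ or $\mathsf F$. This establishes the property for $k+1$.

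One last gate computes $\Psi\cdot w=\Psi^{(0)}$. The circuit has $g=O(n(B+1)^2(2B+2)^n)=K^{O(n)}$ gates, each described by $O(2^n+n\log g)$ bits. This bounds $N$.

To compute the labels, explore them from $\Psi$, representing each by its truth table of size $2^{O(nK^2)}$. ∎

## 4 Accelerated Realizability Tableaux

### 4.1 Tableau Rules

A level $i\in\{1,\ldots,m\}$ is *accelerated* if $r_i\ge8mKN$, and *counted* otherwise. A *clock* $\kappa$ has one component for each of these levels.

- At a counted level, $\kappa_i\in\{0,\ldots,r_i-1\}$, with initial value $0$.
- At an accelerated level, $\kappa_i\in\{\mathsf{hold},\mathsf{exit}\}$, with initial value $\mathsf{hold}$.

A node is a triple $\langle\Phi,\kappa,i\rangle$ consisting of a label, a clock and a *stage* $i\in\{0,\ldots,m\}$, or an intermediate triple $\langle\Phi,\kappa,x\rangle$ with $x$ a valuation of $\mathcal X$. At stage $0$ the players make a step. At stage $i\ge1$ an $(i-1)$-block has just ended, and it must be decided whether the current $i$-block ends too. Stage $m+1$ means stage $0$. The *tick child* of $\langle\Phi,\kappa,i\rangle$ is

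$$\langle\Phi\cdot\#_i,\ \kappa[i:=\text{initial value}],\ i+1\rangle .$$

| Rule | Node | Kind | Children |
|---|---|---|---|
| (Env) | $\langle\Phi,\kappa,0\rangle$ | AND | $\langle\Phi,\kappa,x\rangle$ for every $x$ |
| (Sys) | $\langle\Phi,\kappa,x\rangle$ | OR | $\langle\Phi\cdot(x+y),\kappa,1\rangle$ for every $y$ |
| (Count) | $\langle\Phi,\kappa,i\rangle$, level $i$ counted | one child | $\langle\Phi,\kappa[i:=\kappa_i+1],0\rangle$ if $\kappa_i+1<r_i$, otherwise the tick child |
| (Hold) | $\langle\Phi,\kappa,i\rangle$, $\kappa_i=\mathsf{hold}$ | AND | $\langle\Phi,\kappa,0\rangle$ and $\langle\Phi,\kappa[i:=\mathsf{exit}],i\rangle$ |
| (Exit) | $\langle\Phi,\kappa,i\rangle$, $\kappa_i=\mathsf{exit}$ | OR | $\langle\Phi,\kappa,0\rangle$ and the tick child |

No rule splits a disjunction inside a label. As with the terse normal form of [3], Sally is never made to commit early to one possible future. The rules (Hold) and (Exit) do not mention $r_i$.

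Edges carry priorities. At stage $i\ge1$, the edge to the first child of (Exit) has priority $2i-1$. The edge to the first child of (Hold) and every edge to a tick child have priority $2i$. All other edges have priority $0$.

**Definition 3.** The tableau $\mathsf{Tab}(\Psi)$ is the tree generated by the rules from $\langle\Psi,\kappa^0,0\rangle$, where $\kappa^0$ is the initial clock. A branch ends as soon as one of the following happens.

- The label is $\mathsf F$. The branch *fails*.
- A node repeats an ancestor. The branch is *successful* if the greatest priority between the two is even, and fails otherwise.

A *bunch* is a subtree that contains the root, all children of each of its AND-nodes, and one child of each of its other inner nodes. The tableau is *open* if some bunch has only successful branches, and *closed* otherwise.

Thus a loop fails exactly when, at the highest level it involves, Sally keeps postponing the end of a block that she has been told to end.

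### 4.2 A Tableau Algorithm

**Algorithm 1.** On input $\varphi$, for $K=2,4,8,\ldots$:

1. If $\mathsf{Tab}(\underline\varphi_K)$ is open, return *realizable*.
2. If $\mathsf{Tab}(\overline\varphi_K)$ is closed, return *unrealizable*.

Each tableau is evaluated with equal nodes shared, on the *tableau graph* whose vertices are the distinct nodes. Section 6.1 explains how.

**Proposition 5.** *The tableau graph of $\Psi$ has size $2^{K^{O(n)}}$. In particular, $\mathsf{Tab}(\Psi)$ is finite.*

*Proof.* There are $N$ labels. A clock has $m\le2n$ components, each with at most $8mKN$ values. The third entry of a node has at most $m+1+2^n$ values, and a node has at most $2^n$ children. Now apply Proposition 4. ∎

## 5 Examples

**Example 1.** Take $\psi_2$ with $c=2^{100}$ and $K=2$. The units of $c$ and $4c$ are $2^{96}$ and $2^{98}$, so $r_1=2^{96}$ and $r_2=4$. The tight form is

$$\Box\big((\neg s\vee\bigcirc\Box_{[0,\,17@1]}\neg s)\wedge\Diamond_{[0,\,13@2]}\,s\big).$$

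Every label other than $\mathsf F$ is a conjunction drawn from $34$ variants. So level $1$ is accelerated and level $2$ is counted.

Sally can emit $s$ at the start of every sixth $2$-block, and take the tick child at every (Exit) node. Consecutive pulses are then separated by $24$ ticks of level $1$ and $6$ ticks of level $2$. Neither $\mathsf F$ nor an odd priority ever occurs, so the tableau is open. The same tableau serves for every $c=2^k$ with $k\ge100$.

**Example 2.** The following formula scales up an unrealizable example of [3]. The system owns $q$ and $s$, and $c\ge1$.

$$q\wedge\Box\big((q\to s)\wedge(e\to\bigcirc q)\wedge(\neg e\to\Box_{[2c,10c]}\neg s)\big)$$

Eve wins by playing $\neg e$ once and $e$ ever after. She still wins when the interval is narrowed to $[3c,5c]$, so the specification is $2$-robust. By Theorem 1 below, it is refuted with a number of nodes bounded independently of $c$.

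In the loose tableau, Eve switches to $\mathsf{exit}$ at once at every (Hold) node. Sally either stalls in a failing loop, or produces ticks until the lower counter reaches $0$ and the conflict appears. The branch thus reaches the lower endpoint without making $2c$ steps.

## 6 Correctness

### 6.1 Tableau Games

The *tableau game* is played on the tableau graph, starting from the root. Eve moves at AND-nodes and Sally at the others. Eve wins if the label $\mathsf F$ is reached, and infinite plays are judged by the parity condition. This is a parity game, since a node labelled $\mathsf F$ can be treated as a sink with a loop of priority $1$.

**Lemma 1.** *$\mathsf{Tab}(\Psi)$ is open if and only if Sally wins the tableau game.*

*Proof.* Fix a positional winning strategy for the winner. Any cycle in a play consistent with it could be repeated forever by the opponent. Hence the greatest priority of such a cycle favours the winner.

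If the winner is Sally, her choices define a bunch in which every branch is successful. If the winner is Eve, following her choices inside any bunch leads to a failed branch. ∎

The next lemma turns a strategy in the tableau game into a strategy in real time. Let $G$ be the size of the tableau graph.

**Lemma 2 (Acceleration).**

*(a) If $\mathsf{Tab}(\Psi)$ is open, Sally has a strategy with at most $GM$ states under which every trace satisfies $\Psi$ for some accurate marking.*

*(b) If $\mathsf{Tab}(\Psi)$ is closed, Eve has a strategy with at most $GM$ states under which every trace falsifies $\Psi$ for the regular marking.*

*Proof.* A play of the tableau game spells out the word of a marked trace, or a prefix of one. Its labels are the progressions of $\Psi$ along that word.

Fix an accelerated level $i$ and one $i$-block of a play. The stage-$i$ nodes visited during this block agree on all clock components other than $\kappa_i$: the lower components have just been reset, and the higher ones have not changed. No $i$-tick occurs between two of these nodes, so no stage above $i$ is visited. Consequently, at level $i$ and within the block:

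- two (Hold) nodes with the same label bound a cycle with greatest priority $2i$;
- two (Exit) nodes with the same label bound a cycle with greatest priority $2i-1$.

So under a positional winning strategy of Sally, an $i$-block contains at most $N$ (Exit) nodes of level $i$. Under a positional winning strategy of Eve, it contains at most $N$ (Hold) nodes of level $i$.

(a) By Lemma 1, Sally has a positional winning strategy in the tableau game. In real time she simulates a play consistent with it. She resolves (Env) with the real inputs. She resolves (Hold) at level $i$ with a counter, switching to $\mathsf{exit}$ at the end of the $r_i$-th sub-block.

By induction on the level, all blocks are finite. A block at a counted level $i$ has exactly $r_i$ sub-blocks. At an accelerated level it has at least $r_i$ sub-blocks, and at most

$$r_i+N\le\Big(1+\frac1{8mK}\Big)r_i .$$

For $m\ge1$ we have $(1+1/(8mK))^m\le e^{1/(8K)}\le1+\gamma$. Hence the marking is accurate, as it trivially is for $m=0$. The play never reaches $\mathsf F$, so $\Psi$ holds by Proposition 3.

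The strategy stores a node and the counters, which together take at most $r_1\cdots r_m\le M$ values per node.

(b) By Lemma 1, Eve has a positional winning strategy in the tableau game. In real time she simulates a play consistent with it. She resolves (Sys) with the real outputs. She resolves (Exit) at level $i$ with a counter, taking the tick child exactly at the end of the $r_i$-th sub-block.

This is always possible. Her strategy switches to $\mathsf{exit}$ within $N$ sub-blocks, and $N<r_i$ at an accelerated level. The simulated play therefore follows the regular marking.

If the play never reached $\mathsf F$, it would contain infinitely many $m$-ticks. Its greatest recurring priority would then be $2m$, and Sally would win it. So the play reaches $\mathsf F$, after which Eve repeats a fixed input. By Proposition 3, $\Psi$ is false for the regular marking. The states are counted as in (a). ∎

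### 6.2 Soundness and Completeness

**Theorem 1.** *Let $\varphi$ be a safety specification.*

*(a) $\varphi$ is realizable if and only if $\mathsf{Tab}(\underline\varphi_K)$ is open for some $K$. It is unrealizable if and only if $\mathsf{Tab}(\overline\varphi_K)$ is closed for some $K$. Algorithm 1 always terminates with the correct answer.*

*(b) If $\varphi$ is $K$-robust, Algorithm 1 explores $2^{K^{O(n)}}$ distinct nodes and runs in time $2^{K^{O(n)}}+|\varphi|^{O(1)}$. Within this time it yields a winning strategy for the winner, given as a table and binary counters, with at most $M\cdot2^{K^{O(n)}}$ states.*

*Proof.* (a) If $\mathsf{Tab}(\underline\varphi_K)$ is open, the strategy of Lemma 2(a) realizes $\varphi$, by Proposition 2. If $\mathsf{Tab}(\overline\varphi_K)$ is closed, the strategy of Lemma 2(b) falsifies $\overline\varphi_K$ for an accurate marking. By Proposition 2 it falsifies $\varphi$.

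Once $16K>M$, all units are $1$, and the tight and loose forms coincide. Their common tableau is either open or closed, so the algorithm stops. This also gives the converse implications.

(b) Let $K'$ be the power of two with $K\le K'<2K$. Then $\varphi$ is $K'$-robust, and there are two cases.

Suppose that $\varphi_{K'}^-$ is realizable. If $\mathsf{Tab}(\underline\varphi_{K'})$ were closed, Lemma 2(b) and Proposition 2 would let Eve falsify $\varphi_{K'}^-$. So this tableau is open.

Suppose that $\varphi_{K'}^+$ is unrealizable. If $\mathsf{Tab}(\overline\varphi_{K'})$ were open, Lemma 2(a) and Proposition 2 would let Sally realize $\varphi_{K'}^+$. So this tableau is closed.

In both cases the algorithm stops by round $K'$. By (a) there are $O(|\varphi|)$ rounds, so the arithmetic on endpoints takes polynomial time in total. By Propositions 4 and 5, each tableau game has size $G=2^{K^{O(n)}}$ and can be built within such a time bound. It has $O(n)$ priorities, so it is solved in time $G^{O(n)}=2^{K^{O(n)}}$. By Lemma 1 this evaluates the tableau, and Lemma 2 supplies the strategy. ∎

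The linear dependence of the strategy on $M$ is optimal. For $c\ge1$, the specification $\Box_{[0,c]}\neg s\wedge\Diamond_{[0,4c]}s$ is realizable and $2$-robust. On a constant input, a system for it cannot repeat a state before its first $s$. It therefore has more than $c=M/4$ states.

### 6.3 The Scope of Robustness

A *skeleton* is a specification in which some finite endpoints are replaced by distinct parameters. Its *instances* are obtained by giving the parameters values in $\mathbb N$. A parameter is *weakening* if it is the upper endpoint of a $\mathcal U$ or the lower endpoint of an $\mathcal R$. Otherwise it is *strengthening*.

**Theorem 2.** *Consider a skeleton with $n$ subformulas whose fixed endpoints lie in $\{0,1,\infty\}$.*

*(a) Let $0<\rho,\delta\le1$. Draw the parameters $c_i$ independently, each uniformly from an integer range $[l_i,u_i]$ with at least $\rho u_i$ elements. With probability at least $1-\delta$, the instance is $K$-robust for $K=\lceil4n/(\rho\delta)\rceil$.*

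*(b) If all parameters are weakening, or all are strengthening, there is one $K$ for which every instance is $K$-robust.*

*Proof.* (a) There are $k\le2n$ parameters. The definition of a window makes sense for all integer endpoints. For $c\in\mathbb Z^k$, let $f(c)=1$ if the instance is realizable and $f(c)=0$ otherwise.

Put $D_i=\lfloor u_i/K\rfloor$ for a weakening parameter, and $D_i=-\lfloor u_i/K\rfloor$ for a strengthening one. Proposition 1 gives $f(c-D)\le f(c+D)$. The fixed endpoints do not move in Definition 1, and $\Delta(c_i)\le|D_i|$. So if the instance is not $K$-robust, then $f(c-D)=0$ and $f(c+D)=1$. Hence

$$\Pr[\text{not $K$-robust}]\le\mathbb E f(c+D)-\mathbb E f(c-D).$$

The right side is at most the total variation distance between $c+D$ and $c-D$. By independence, this is at most the sum of the distances in the individual coordinates, which is at most

$$\sum_{i=1}^k\frac{2|D_i|}{u_i-l_i+1}\le\frac{2k}{\rho K}\le\delta .$$

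(b) Either the realizable or the unrealizable instances form an upward closed subset of $\mathbb N^k$. By Dickson's lemma this set has finitely many minimal elements. Let $C$ bound their coordinates. Realizability then depends only on the values $\min(c_i,C)$.

Take $K=2C+2$. A parameter below $K$ does not move, and any other parameter stays above $C$ when moved. ∎

**Corollary 1.** *Under the hypotheses of Theorem 2(a), Algorithm 1 is always correct, and with probability at least $1-\delta$ it runs in time $2^{(2n/(\rho\delta))^{O(n)}}+|\varphi|^{O(1)}$. For a fixed skeleton as in Theorem 2(b), it runs in polynomial time on all instances.*

Part (a) covers bounds drawn from $\{0,\ldots,M\}$. It also covers arbitrary large bounds, of unrelated magnitudes, that are perturbed independently by one per cent.

Some assumption on the bounds is needed, as a standard encoding of machines shows.

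**Proposition 6.** *There is one skeleton with instances $\varphi_M$, for $M\ge3$, whose largest finite endpoint is $M$ and whose realizability cannot be decided in time $O(2^M)$. Hence the term $2^{K^{O(n)}}$ in the running time of Theorem 1(b) cannot be replaced by $2^{o(K)}$, for any algorithm, even when $n$ is a suitable constant.*

*Proof.* By the time hierarchy theorem for unary inputs, there is a set $A\subseteq\mathbb N$ for which $M\in A$ is decidable in time $2^{O(M)}$ but not in time $O(2^M)$. Deterministic time $2^{O(M)}$ equals alternating space $O(M)$ [17]. So there is a fixed one-tape alternating machine that, started on $M$ cells which are blank except for two end markers, accepts exactly when $M\in A$. We may assume that it branches in two, never leaves these cells, and halts on every computation. Halting configurations repeat forever.

Sally writes one symbol per step: first a dummy, and then the successive configurations. The symbol under the head includes the state and a bit that selects the next transition. The formula $\varphi_M$ states four requirements.

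1. The dummy is followed by the initial configuration. This uses $\bigcirc$, $\Box_{[2,M-1]}$ and $\Diamond_{[M,M]}$.
2. For every $i$, the symbol at $i+1+M$ is, apart from its choice bit, the one that the transition table prescribes from the symbols at $i$, $i+1$ and $i+2$. This uses $\Box$, $\bigcirc$ and $\Diamond_{[M,M]}$.
3. In a universal state, the choice bit equals Eve's current input.
4. The rejecting state never appears.

Sally's only freedom is to resolve the existential choices, while Eve resolves the universal ones. So $\varphi_M$ is realizable exactly when $M\in A$. Finally, $\varphi_M$ has length $O(\log M)$ and is $(M+1)$-robust. ∎

### 6.4 Unbounded Eventualities

We now allow the endpoint $\infty$ in $\mathcal U$, which gives full LTL with intervals. Propositions 1 and 2 and Theorem 2 do not use safety, and remain valid. Only the labels and one kind of priority must change.

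**Theorem 3.** *With the labels and priorities defined below, Theorem 1 holds for all formulas of Section 2.1, with $2^{2^{O(nK^2)}}$ in place of $2^{K^{O(n)}}$.*

*Proof.* Progression is the transition function of an alternating automaton whose states are the $O(nK^2)$ variants. Every infinite path of a run eventually stays in one variant. Declare the $\mathcal R$-variants accepting. As in the usual translation of LTL [18], this Büchi automaton accepts the word of a marked trace exactly when $\Psi$ holds.

An alternating Büchi automaton with $q$ states can be converted, in time $2^{2^{O(q)}}$, into a deterministic parity automaton with $2^{2^{O(q)}}$ states and $2^{O(q)}$ priorities [19,20]. A label is now a state of this automaton, paired with the greatest automaton priority seen in the current $m$-block. Let $N$ be the number of these labels. None of them is $\mathsf F$.

The edge that ends an $m$-block receives priority $2m$ plus the greatest automaton priority seen in that block. If $m=0$, this is the (Sys) edge. All other priorities are unchanged. A play with infinitely many $m$-ticks is then won by Sally exactly when its marked trace satisfies $\Psi$.

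Lemma 1 is unaffected. The cycles considered in the proof of Lemma 2 contain no $m$-tick, so they keep their priorities. The two simulations therefore still produce an accurate marking and the regular marking, respectively. Both have infinitely many $m$-ticks, so $\Psi$ holds in (a) and fails in (b).

The proof of Theorem 1 now applies. The tableau game has size $2^{2^{O(nK^2)}}$ and $2^{O(nK^2)}$ priorities, so it is solved in time $2^{2^{O(nK^2)}}$. ∎

## 7 Conclusions

We have given a sound and complete realizability tableau method whose rules can cross an interval without traversing it. On robust specifications the number of distinct nodes is independent of the time bounds, and most independent choices of the bounds are robust. The synthesized system measures all its deadlines and durations with one shared cascade of counters.

The guarantee has limits. Specifications that rely on exact coincidences between large bounds, such as $\psi_3$, are robust only for $K$ comparable to the bounds. Theorem 2 does not cover endpoints tied together in this way. Our constants are also large, and we do not claim that our tableaux are smaller than those of [3] on every input.

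Future work includes combining the acceleration rules with the subsumption rules of [3] in an implementation. It also remains open whether, for a fixed skeleton, the exponent $K^{O(n)}$ can be made linear in $K$, and whether Theorem 3 holds with a single exponential in $K$.

## References

1. A. Pnueli. The temporal logic of programs. FOCS 1977.
2. A. Pnueli, R. Rosner. On the synthesis of a reactive module. POPL 1989.
3. M. Hermo, P. Lucio, C. Sánchez. A tableau method for the realizability and synthesis of reactive safety specifications. arXiv:2206.01492, 2022. Conference version: Tableaux for realizability of safety specifications, FM 2023, LNCS 14000, 495–513.
4. A. Cimatti, L. Geatti, N. Gigante, A. Montanari, S. Tonetta. Reactive synthesis from extended bounded response LTL specifications. FMCAD 2020.
5. P. Heim, R. Dimitrova. Taming large bounds in synthesis from bounded-liveness specifications. TACAS 2023. arXiv:2301.10032.
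6. B. Melani, E. Bartocci, M. Chiari. A tree-shaped tableau for checking the satisfiability of signal temporal logic with bounded temporal operators. EMSOFT 2025.
7. O. Kupferman, N. Piterman, M. Y. Vardi. From liveness to promptness. Formal Methods in System Design 34, 2009.
8. M. Zimmermann. Optimal bounds in parametric LTL games. Theoretical Computer Science 493, 2013.
9. L. Tentrup, A. Weinert, M. Zimmermann. Approximating optimal bounds in Prompt-LTL realizability in doubly-exponential time. GandALF 2016.
10. C. A. Furia, M. Pradella, M. Rossi. Automated verification of dense-time MTL specifications via discrete-time approximation. FM 2008.
11. Y. Kesten, A. Pnueli. Verification by augmented finitary abstraction. Information and Computation 163, 2000.
12. C. Stirling, D. Walker. Local model checking in the modal mu-calculus. Theoretical Computer Science 89, 1991.
13. F. Bacchus, F. Kabanza. Planning for temporally extended goals. Annals of Mathematics and Artificial Intelligence 22, 1998.
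14. D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM 51, 2004.
15. E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. FOCS 1991.
16. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theoretical Computer Science 200, 1998.
17. A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. Journal of the ACM 28, 1981.
18. M. Y. Vardi. An automata-theoretic approach to linear temporal logic. In Logics for Concurrency, LNCS 1043, 1996.
19. S. Miyano, T. Hayashi. Alternating finite automata on ω-words. Theoretical Computer Science 32, 1984.
20. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. Logical Methods in Computer Science 3(3), 2007.
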